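# Learning Jumps from an Integral: When Normalization Alone Trains Parametric Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A node of a Parametric Piecewise Linear Network (PPLN) evaluates a discontinuous piecewise linear function of time. Without smoothing, its segment endpoints receive a gradient only through integral normalization. We ask whether this gradient leads to the true endpoints. For the loss $|r|^\alpha$, the answer changes at $\alpha=2$. If $1\le\alpha<2$, ordinary backpropagation recovers almost every teacher network, of any depth and widths, at a linear rate and up to the noise level. It does so from a neighborhood that does not shrink with the sample size. If $\alpha\ge2$, this fails already for one node. At $\alpha=2$, the density $p$ of the training timestamps decides the outcome: in curve fitting, all targets with independent jumps are locally learned if and only if $1/p$ is strictly convex.

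## 1 Introduction

PPLNs (Song et al., 2024b) are temporal models designed for event-based vision. Each node predicts the slopes, intercepts and endpoints of several line segments, and evaluates the segment containing the query time. Moving an endpoint slightly changes almost no sampled value, so backpropagation ignores the endpoints. Song et al. offer two remedies. The first smooths the jumps, and they state a local convergence theorem for one smoothed curve. The second, *integral normalization*, shifts the curve to give it a prescribed temporal mean. They observe that the endpoints then acquire a nonzero derivative, and their ablations find that smoothing makes little difference.

It is not clear why this derivative should be useful. At a sampled time, moving an endpoint only raises or lowers the whole curve. The derivative does not register where the curve fits badly, and the samples on the wrong side of a jump push that jump *away* from its true position. Moreover, the expected backpropagated gradient is not the gradient of the expected loss.

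This paper asks when integral normalization alone learns the endpoints. An endpoint error $\varepsilon$ has two effects. It creates a residual of order $\varepsilon$ on most samples, which gives a restoring force of order $\varepsilon^{\alpha-1}$. It also creates a residual of order one on a fraction $\varepsilon$ of the samples, which gives an opposing force of order $\varepsilon$. For $\alpha<2$ the first force is larger. The main task is then to show that no combination of other weights, in any layer, can hide the small residual. For $\alpha=2$ the forces have the same order, and we compute their balance exactly.

Our contributions are these:

- We prove local linear recovery of deep, unsmoothed PPLNs by backpropagation for $1\le\alpha<2$. This includes the L1 loss.
- We show that every smooth piece of a generic deep PPLN detects, to first order, every change in the weights other than an explicit space of symmetries.
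- We show that the range $\alpha<2$ is sharp.
- For curve fitting with the squared loss, we characterize the timestamp densities that work.

## 2 Related work

**Learning segment endpoints.** Integral normalization appears in DeblurSR (Song et al., 2024a) and in PPLNs, in both cases without a convergence analysis of its own. Theorem 3.1 of Song et al. (2024b) concerns one curve, with a smoothing temperature $T\to\infty$ and step size $O(1/T)$. Marion and Berthier (2023) prove global recovery of step functions by shallow networks with smoothed steps. Section 3.4 borrows their use of slower updates for the jump positions. Local linear convergence is known for max-affine models and their differences (Kim and Lee, 2023; Kanj and Lee, 2026), which are continuous. Our guarantee covers discontinuous networks of arbitrary depth, with no smoothing.

**Differentiating through discontinuities.** Automatic differentiation omits a boundary term at a moving jump. Lee et al. (2018) and Li et al. (2018) restore that term by sampling the boundary. Rastegar (2026) compares soft and hard routing through the probability mass near the boundary, under transversality assumptions. We leave the boundary term out, and we prove the bound on boundary mass that we need for almost all weights.

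**Identifiability.** Fefferman (1994) and Vlačić and Bölcskei (2021) identify deep tanh networks from their functions. Closest to our rank result, Grohs and Trödler (2026) characterize when a deep tanh network has a full-rank differential and deduce local convergence for least squares. A PPLN also has softmax endpoints, hard switches and continuous symmetries. We handle it with the functional Schanuel theorem of Ax (1971). Because of the jumps, the rank condition does not by itself give convergence, as Theorem 3.2 shows.

**Sharp losses.** Geometrically decaying steps for sharp problems go back to Goffin (1977); see Davis et al. (2018) for weakly convex objectives. Our last step adapts their argument. Treating misassigned samples as outliers uses the classical robustness of subquadratic losses.

## 3 Method

### 3.1 Overview

Fix a number of segments $n\ge2$. A node with input $h$ computes

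$$\mathbf m=\tanh(W_mh),\qquad \mathbf b=W_bh,\qquad \mathbf s=\operatorname{softmax}(W_sh)$$

in $\mathbb R^n$, and endpoints $t_0=0$, $t_j=s_1+\dots+s_j$. Let $V(t)=m_it+b_i$ on $[t_{i-1},t_i)$, with the last interval closed. For a row vector $w_V$, the output is

$$f(h,t)=V(t)-\int_0^1V+w_Vh. \tag{1}$$

When $t$ is not an endpoint,

$$\partial f/\partial t_j=J_j:=V(t_j+)-V(t_j-). \tag{2}$$

A network has widths $d_0,\dots,d_L$ and input $h^0=x$. Each node of layer $\ell$ receives $(h^{\ell-1},t)$, and the output is $F(W;x,t)=h^L$.

A *pattern* $A$ selects one segment at every node. The *branch* $F_A$ is the network in which each node evaluates its selected line, regardless of $t$. It is real analytic in all of $(W,x,t)$, and $F=F_A$ for the pattern active at $(W,x,t)$.

For the residual $r=F-y$ and the loss $\frac1\alpha\sum_c|r_c|^\alpha$, backpropagation returns

$$G(W)=\mathbb E\big[DF_A(W;x,t)^\top\psi(r)\big],\qquad \psi(r)=\operatorname{sign}(r)|r|^{\alpha-1}. \tag{3}$$

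Here $A$ is the active pattern, $D$ differentiates in $W$, and $\psi$ acts coordinatewise with $\psi(0)=0$. The expectation is over a training set or a population. Training means $W_{k+1}=W_k-\eta_kG(W_k)$.

### 3.2 Recovery of deep networks

**Theorem 3.1 (Informal).** *Fix any architecture, any $1\le\alpha<2$, and any bounded density for $(x,t)$ with bounded support. Almost every teacher $W^\star$ has a neighborhood with the following property. On a sufficiently large sample, backpropagation with geometrically decaying steps converges linearly from that neighborhood to the teacher, up to exact symmetries and an error proportional to the label noise. In particular, it recovers the endpoint weights of every layer.*

The precise statement is in Appendix A.2. The neighborhood and the rate are independent of the sample size, so a fixed positive fraction of the samples may start on wrong segments. At the other extreme, the data may lie in a small ball where the teacher has no jump at all. The endpoints are recovered in that case too, because the integral in (1) places the parameters of every segment in the formula for each segment.

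### 3.3 The critical exponent

**Theorem 3.2 (Informal).** *The population form of Theorem 3.1 fails for every $\alpha\ge2$, already for one node.*

*(a) For $\alpha=2$ and uniform timestamps, the total motion of $W_s$ is bounded by a constant times the initial error in $w_V$. If $w_V$ starts correct, $W_s$ never moves.*

*(b) For $\alpha>2$ and $n=2$, the true endpoint weights are repelling under every continuous positive timestamp density.*

The precise statement is in Appendix A.3.

### 3.4 Timestamp sampling

The cancellation at $\alpha=2$ can be broken by sampling time nonuniformly. We study this in the curve-fitting setting of the convergence theorem of Song et al. (2024b), where $\Theta=(\mathbf m,\mathbf b,\mathbf t)$ is trained directly. We allow $d$ channels that share their endpoints.

The target $y=V_{\Theta^\star}:[0,1]\to\mathbb R^d$ has segments $I_j=[t^\star_{j-1},t^\star_j]$ of positive length and jumps $J_1,\dots,J_{n-1}\in\mathbb R^d$. Its mean is observed, as in deblurring, so the model is

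$$f_\Theta=V_\Theta-\int_0^1V_\Theta+\int_0^1y.$$

Timestamps have a continuous positive density $p$ on $[0,1]$. We use (3) with $\alpha=2$, with step $\eta>0$ for $(\mathbf m,\mathbf b)$ and step $\gamma\eta>0$ for $\mathbf t$.

Let $z=\Theta-\Theta^\star$, taken modulo a common shift of the intercepts, which has no effect on the model. The target is *learned* if there are $C$ and $q<1$ such that $|z_k|\le Cq^k|z_0|$ for all $k$ and all sufficiently small $z_0$.

For an interval $I$, let $\ell_I$ be the affine function minimizing $\int_Ip\,(1/p-\ell_I)^2$. To each interior endpoint we attach two numbers:

$$\kappa_j^{\rm L}=1-p(t_j^\star)\,\ell_{I_j}(t_j^\star),\qquad \kappa_j^{\rm R}=1-p(t_j^\star)\,\ell_{I_{j+1}}(t_j^\star). \tag{4}$$

**Theorem 3.3.**

*(a) Suppose the jumps are linearly independent and the numbers (4) are nonzero. Take $\gamma$ sufficiently small, and then $\eta$ sufficiently small. If all the numbers are positive, the target is learned. Otherwise it is an unstable fixed point.*

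*(b) Suppose that the jumps are linearly dependent, or that some $J_j$ is orthogonal to the others and $\min(\kappa_j^{\rm L},\kappa_j^{\rm R})\le0$. Then the target is not learned for any $\gamma,\eta$.*

*(c) Fix $n\ge3$ and $d\ge n-1$. Every target with linearly independent jumps is learned for suitable step sizes if and only if $1/p$ is strictly convex. The "if" direction also holds for $n=2$.*

*(d) In the convergent case of (a), replace $p$ by a set of frames whose distribution function is uniformly within $\Delta$ of that of $p$. Perturb their labels by at most $\nu$. If $z_0$ and $\Delta+\nu$ are small, then $|z_k|\le Cq^k|z_0|+C(\Delta+\nu)$.*

The proof is in Appendix A.4.

## 4 Evaluation

The examples below are exact calculations. We report no numerical experiments.

### 4.1 Case I: choice of loss

**Setting.** The target is a step of height $J$, time is uniform, and the mean is observed. The model has the correct heights, but its endpoint is too far right by $\varepsilon\in(0,\frac12)$.

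**Results and discussion.** The residual is $J\varepsilon$ on a set of length $1-\varepsilon$, and $-J(1-\varepsilon)$ on the rest. By (2), the endpoint gradient is

$$|J|^\alpha\,\varepsilon(1-\varepsilon)\big[\varepsilon^{\alpha-2}-(1-\varepsilon)^{\alpha-2}\big].$$

It has the correct sign for $\alpha<2$, vanishes for $\alpha=2$, and has the wrong sign for $\alpha>2$.

### 4.2 Case II: choice of frames

**Setting.** The loss is squared, and the target is any scalar two-segment curve with a nonzero jump. The step sizes are as in Theorem 3.3(a).

**Results and discussion.** Theorem 3.3 and Proposition A.3 give the following outcomes, wherever the jump lies.

| $p(t)$ proportional to | $1/p$ | Sign in (4) | Outcome |
|---|---|---|---|
| $1+at$ or $e^{at}$, $a>0$ | strictly convex | positive | learned |
| $1$ or $1/(1+t)$ | affine | zero | not learned |
| $1/(1+t-t^2)$ | strictly concave | negative | unstable |

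Thus an arbitrarily small linear tilt of the uniform density is enough. Placing $N$ frames at its quantiles $(i-\frac12)/N$ gives $\Delta=1/(2N)$. The error then reaches $O(1/N+\nu)$ in $O(\log N)$ steps of constant size.

### 4.3 Ablation studies

**Removing normalization.** The $W_s$ component of (3) becomes zero, so Theorem 3.1 fails for every $\alpha$.

**Removing slopes.** The proof of Theorem 3.3(b) applies unchanged to piecewise constant models, with $\ell_I$ the best constant. Then $\kappa=1-p(t_j^\star)/\bar p_I$, where $\bar p_I$ is the average of $p$ on $I$. A maximizer of $p$ on a closed subinterval of $(0,1)$ is an end of an interval with $\kappa\le0$. Hence, for $n\ge3$, no density works for all targets once the slopes are removed.

## 5 Conclusion and Future Work

Integral normalization alone is enough to recover generic deep PPLNs locally when the loss exponent is below two. At the squared loss, its restoring force can be canceled exactly by the misassigned samples. In curve fitting, strict convexity of $1/p$ characterizes when the balance is always favorable. Natural next questions concern convolutional weight sharing and training from random initialization.

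## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93:252–268, 1971.
- D. Davis, D. Drusvyatskiy, K. MacPhee, C. Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications* 179, 2018.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming* 13, 1977.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- H. Kanj, K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.
- S. Kim, K. Lee. Max-affine regression via first-order methods. arXiv:2308.08070, 2023.
- W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.
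- T.-M. Li, M. Aittala, F. Durand, J. Lehtinen. Differentiable Monte Carlo ray tracing through edge sampling. *ACM Transactions on Graphics* 37, 2018.
- P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576, 2023.
- R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.
- C. Song, C. Bajaj, Q. Huang. DeblurSR: Event-based motion deblurring under the spiking representation. *AAAI*, 2024a. arXiv:2303.08977.
- C. Song, Z. Liang, B. Sun, Q. Huang. PPLNs: Parametric piecewise linear networks for event-based temporal modeling and beyond. *NeurIPS*, 2024b. arXiv:2409.19772.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.

## A Appendix

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

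### A.1 Limitations

All convergence statements are local and assume a target in the model class. The constants depend on the teacher and the data distribution, and we give no quantitative bounds on them. Theorem 3.1 concerns fully connected networks. Theorem 3.2 shows that its range of exponents cannot be enlarged, but does not assert failure for every architecture. Theorem 3.3 concerns directly trained coefficients, not coefficients predicted from an input.

### A.2 Proof of Theorem 3.1

We first describe the symmetries. The *shape rows* of a node are the rows of $W_m$, the differences of consecutive rows of $W_b$, and the differences of consecutive rows of $W_s$. Put $b'_j=b_{j+1}-b_j$. If the node selects segment $i$, summation by parts turns (1) into

$$f=\sum_{a=1}^n m_ac_a+\sum_{j=1}^{n-1}b'_j\big(t_j-\mathbf 1_{j\ge i}\big)+w_Vh,\qquad c_a=t\,\mathbf 1_{a=i}-\frac{t_a^2-t_{a-1}^2}{2}. \tag{5}$$

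So $f-w_Vh$ depends only on $t$ and on the products of the shape rows with $h$.

Let $V_\ell$ be the matrix whose rows are the vectors $w_V$ of layer $\ell$. At the teacher, define spaces of row vectors by $U_L=\mathbb R^{d_L}$ and

$$U_{\ell-1}=\operatorname{span}\big(\{\text{shape rows of layer }\ell\}\cup\{uV_\ell:u\in U_\ell\}\big).$$

Let $\mathcal N$ be the linear space of weight perturbations that change no shape row and satisfy $u\,\delta V_\ell=0$ for all $\ell$ and all $u\in U_\ell$. Put $\mathcal M=W^\star+\mathcal N$.

On every branch, all points of $\mathcal M$ have the same slopes, endpoints and output. Indeed, (5) shows by induction on $\ell$ that $uh^\ell$ is constant on $\mathcal M$ for each $u\in U_\ell$. They therefore also have the same active patterns and compute the same function.

> **Sampling assumption.** The pairs $(x,t)$ are drawn independently from a law $\mu$ on $\mathbb R^{d_0}\times[0,1]$ with bounded density and bounded support. Each label is within $\nu$ of $F(W^\star;x,t)$ and is otherwise arbitrary.

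**Theorem 3.1.** *Fix the architecture, $\mu$, and $\alpha\in[1,2)$. For Lebesgue almost every $W^\star$ there are $\rho,\eta,K>0$ and $q\in(0,1)$ such that the following holds almost surely for all sufficiently large sample sizes. If $K\nu\le\rho$ and $|W_0-W^\star|\le\rho$, then the steps $\eta_k=\eta q^{(2-\alpha)k}$ give*

$$\operatorname{dist}(W_k,\mathcal M)\le\max(\rho q^k,K\nu)\qquad\text{for all }k\ge0.$$

*The same holds for the population gradient.*

**Comment.** The theorem has no rank or margin hypothesis. The next two propositions supply both.

**Proposition A.1.** *For almost every $W^\star$, every pattern $A$, and every set $E$ of pairs $(x,t)$ with positive Lebesgue measure,*

$$DF_A(W^\star;\cdot)\,Z=0\text{ on }E\iff Z\in\mathcal N.$$

We use the following case of Theorem 3 of Ax (1971). *Let $y_1,\dots,y_P$, with $P\ge1$, be real analytic functions on $\mathbb R$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_P,e^{y_1},\dots,e^{y_P})$ has transcendence degree at least $P+1$ over $\mathbb R$.*

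*Proof of Proposition A.1.* The implication from right to left follows from the invariance above. For the converse, fix $A$ and write $\delta$ for the derivative at $W^\star$ in the direction $Z$. By analyticity, $\delta h^L=0$ for all $(x,t)$.

*Step 1: slopes and endpoints are algebraically independent.* The *exponents* of a node are the $n$ entries of $2W_mh$ and the $n-1$ consecutive differences of the entries of $W_sh$. List the exponents of the whole branch as $y_1,\dots,y_P$.

No nontrivial rational combination of them vanishes identically in $(W,x,t)$. To see this, take an exponent with a nonzero coefficient in the highest layer $\ell$ that has one, and vary only its shape row. The combination changes by a nonzero multiple of that variation applied to $h^{\ell-1}$. Also $h^{\ell-1}\not\equiv0$, since it equals $V_{\ell-1}\cdots V_1x$ when all $W_m$ and $W_b$ vanish.

There are countably many such combinations, and each has a null zero set. By Fubini's theorem, for almost every $W^\star$, almost every pair $(\xi,t)$ is *regular*: $t\ne\frac12$, and the numbers $y_a(W^\star;\xi,t)$ are linearly independent over $\mathbb Q$. We also assume that no entry of $W^\star$ is zero.

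Fix a regular pair and restrict everything to the line $x=\tau\xi$, $\tau\in\mathbb R$. All exponents vanish at $\tau=0$, and their values at $\tau=1$ are rationally independent. As functions of $\tau$, they are therefore independent modulo constants.

Let $\mathbb K_\ell$ be the field generated over $\mathbb R$ by $\tau$ and by the slopes and interior endpoints of layers $1,\dots,\ell$. The slopes and endpoints of a node generate the same field as the exponentials of its exponents, which are $(1+m_a)/(1-m_a)$ and $s_{j+1}/s_j$. By (5), the entries of $h^\ell$ lie in $\mathbb K_\ell$. Thus $\mathbb K_L$ contains every $y_a$ and every $e^{y_a}$. It has $P+1$ generators, so Ax's theorem shows that these generators are algebraically independent.

*Step 2: one node.* Consider a node of layer $\ell$, with input $h=h^{\ell-1}$ and output $f$. Put $\pi_a=\delta(W_mh)_a$ and $\sigma_a=\delta(W_sh)_a$. Then

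$$\delta m_a=(1-m_a^2)\pi_a,\qquad \delta s_a=s_a\Big(\sigma_a-\sum_bs_b\sigma_b\Big).$$

By induction on $\ell$, both $f$ and $\delta f$ are polynomials over $\mathbb K_{\ell-1}$ in the node's own slopes and endpoints. Step 1 allows us to compare coefficients of these polynomials.

Suppose that $\lambda f+u\,\delta f\in\mathbb K_{\ell-1}$ for real numbers $\lambda,u$. We apply (5).

1. The coefficient of $m_a^2$ is $-u\pi_ac_a$. Since $n\ge2$, the polynomial $c_a$ is nonzero. Hence $u\pi_a=0$.
2. The coefficient of $m_a$ gives $\lambda c_a+u\,\delta c_a=0$. Summing over $a$ and using $\sum_ac_a=t-\frac12$ gives $\lambda=0$.
3. Summing only over $a\le j$ gives $u\,t_j\,\delta t_j=0$. So $u\,\delta s_a=0$ for all $a$, and $u(\sigma_{j+1}-\sigma_j)=0$.
4. In what remains, the coefficient of $t_j$ gives $u\,\delta b'_j=0$.

We conclude that

$$\lambda=0,\qquad u\,\delta(wh)=0\ \text{ for each shape row }w,\qquad u\,\delta f=u\,\delta(w_Vh). \tag{6}$$

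*Step 3: descent through the layers.* Call a pair of real row vectors $(\lambda,u)$ a *relation at level $\ell$* if $\lambda h^\ell+u\,\delta h^\ell=0$ on the line of every regular pair. The relations at a given level form a linear space. At level $0$, a relation has $\lambda\xi=0$ for almost every $\xi$, so $\lambda=0$.

At a level $\ell\ge1$, the summands $\lambda_ih_i^\ell+u_i\,\delta h_i^\ell$ are polynomials over $\mathbb K_{\ell-1}$ in disjoint sets of variables. Their sum is zero, so each belongs to $\mathbb K_{\ell-1}$. By (6):

- $\lambda=0$;
- $(\delta w,w)$ is a relation at level $\ell-1$ for each shape row $w$ of each node with $u_i\neq0$;
- $(u\,\delta V_\ell,uV_\ell)$ is a relation at level $\ell-1$.

We claim that $(0,u)$ is a relation at level $\ell$ for every $u\in U_\ell$. This holds for $\ell=L$. Suppose it holds for some $\ell\ge1$. The space $U_\ell$ contains a vector with no zero entry; for $\ell<L$, take a row of a matrix $W_m$ in the next layer. Hence the second item applies to every node of layer $\ell$, and the third applies to every $u\in U_\ell$.

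The first component of every relation vanishes, so $\delta w=0$ and $u\,\delta V_\ell=0$. The second components span $U_{\ell-1}$, which proves the claim at level $\ell-1$. Along the way we have obtained all the equations defining $\mathcal N$. ∎

Let $\omega(W;x,t)$ be the minimum of $|t-t_j|$ over all branches, nodes and interior endpoints.

**Proposition A.2.** *If $0<\beta<1$, then $\mathbb E_\mu\,\omega(W;x,t)^{-\beta}<\infty$ for almost every $W$.*

*Proof of Proposition A.2.* Fix a branch, a node with input $h$, an index $1\le j<n$, and a bounded cube $Q$ of weights. On $Q\times\operatorname{supp}\mu$ we have $s_a\ge c$ for all $a$, and $|t_j-j/n|\le C_1\|h\|_\infty$. Fix $(x,t)$ with $u:=|t-j/n|>0$, and fix the weights of the earlier layers. These determine $h$.

If $C_1\|h\|_\infty\le u/2$, then $|t-t_j|\ge u/2$. Otherwise, choose $i$ with $|h_i|=\|h\|_\infty$. The derivative of $t_j$ in the entry $(W_s)_{1i}$ is $s_1(1-t_j)h_i$. It has constant sign and modulus at least $cu$. The integral of $|t-t_j|^{-\beta}$ over this entry is therefore at most $Cu^{-\beta}$.

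Combining the two cases gives

$$\int_Q|t-t_j|^{-\beta}\,dW\le C|t-j/n|^{-\beta}.$$

The right side is $\mu$-integrable. Apply Tonelli's theorem, sum over the finitely many branches, nodes and indices, and exhaust the weight space by cubes. ∎

*Proof of Theorem 3.1.* Set $\beta=\alpha/2$, so that $\alpha-1<\beta<1$. Take $W^\star$ satisfying both propositions. Write $A^\star$ for its active pattern and $\omega$ for $\omega(W^\star;\cdot)$. Some pattern is active with positive probability, so the propositions and compactness give

$$\mathbb E\,\|DF_{A^\star}(W^\star)z\|_\alpha^\alpha\ge c|z|^\alpha\quad(z\perp\mathcal N),\qquad \mathbb E\,\omega^{-\beta}\le C. \tag{7}$$

By the strong law of large numbers, (7) almost surely holds for all large samples, with $c/2$ and $2C$ as the constants. The first bound is uniform in $z$ because its integrands are uniformly Lipschitz on the unit sphere. The rest of the proof uses only (7) and bounded support.

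*Step 1: the gradient points toward $\mathcal M$.* Let $\nu\le1$ and $|W-W^\star|\le R\le1$. Write $W=\bar W+z$ with $\bar W\in\mathcal M$ and $z\perp\mathcal N$. All branches and their endpoints have bounded first and second derivatives on the region in question. In particular, each endpoint moves by at most $C_0|z|$ between $\bar W$ and $W$.

Call a sample *good* if $\omega>C_0|z|$. On a good sample, $A^\star$ is still active at $W$. By (7) and Markov's inequality, the other samples have total mass at most $C|z|^\beta$.

Let $v=DF_A(W)z$, where $A$ is active at $W$. On good samples,

$$|r-v|\le C|z|^2+\nu,\qquad |v-DF_{A^\star}(W^\star)z|\le CR|z|.$$

For small $R$, it follows from (7) that $\mathbb E[\mathbf 1_{\rm good}\|v\|_\alpha^\alpha]\ge c|z|^\alpha$. For scalars $r,v$, convexity gives

$$\psi(r)v\ge\frac{|r|^\alpha-|r-v|^\alpha}{\alpha}\ge\frac14|v|^\alpha-2|r-v|^\alpha.$$

On the samples that are not good, $\psi(r)$ is bounded and $|v|\le C|z|$. Therefore

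$$\langle G,z\rangle\ge c|z|^\alpha-C\big(|z|^{2\alpha}+\nu^\alpha+|z|^{1+\beta}\big),\qquad |G|\le C(|z|+\nu)^{\alpha-1}+C|z|^\beta,$$

with the convention $0^0=1$. Since $1+\beta>\alpha$, we can fix $R$ small, $K\ge2$ large, and $0<a\le B$ so that

$$|G|\le B\max(|z|,K\nu/2)^{\alpha-1},\qquad \langle G,z\rangle\ge a|z|^\alpha\ \text{ if }|z|\ge K\nu/2. \tag{8}$$

*Step 2: iteration.* Put

$$\theta=\frac a{4B},\quad q=\sqrt{1-4\theta^2}\ge\frac34,\quad \rho_k=\rho q^k,\quad \eta_k=\frac{\theta\rho_k^{2-\alpha}}B,\quad D_k=\max(\rho_k,K\nu).$$

Choose $\rho$ so that $\rho+\rho/(1-q^{2-\alpha})\le R$. We prove by induction that $|z_k|\le D_k$ and $|W_k-W^\star|\le R$.

By (8), step $k$ has length at most $\theta\rho_k^{2-\alpha}D_k^{\alpha-1}$. This is at most $\theta\rho q^{(2-\alpha)k}$, so the iterates stay in the ball of radius $R$. It is also at most $\theta D_k$.

If $|z_k|\le D_k/2$, it follows that $|z_{k+1}|\le\frac34D_k\le D_{k+1}$. Otherwise, both parts of (8) apply, and $\eta_kB^2|z_k|^{\alpha-2}\le2\theta B\le a$. Hence

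$$|z_{k+1}|^2\le|z_k-\eta_kG|^2\le|z_k|^2\Big(1-4\theta^2(\rho_k/|z_k|)^{2-\alpha}\Big).$$

When $D_k=\rho_k$, this gives $|z_{k+1}|\le q|z_k|\le\rho_{k+1}$. When $D_k=K\nu$, it gives $|z_{k+1}|\le|z_k|\le D_{k+1}$. ∎

### A.3 Proof of Theorem 3.2

**Theorem 3.2.** *Consider one node with noiseless labels and the population gradient. Let $x$ have a density with bounded support, and let $t$ be independent of $x$ with a continuous positive density $p$. Put $\Sigma=\mathbb E\,xx^\top$.*

*(a) Let $\alpha=2$, $p=1$ and $0<\eta_k\le1/\|\Sigma\|$. While the iterates stay in the unit ball about $W^\star$, the path of $W_s$ has length at most $C|w_{V,0}-w_V^\star|$.*

*(b) Let $\alpha>2$ and $n=2$, and let the two rows of $W_b^\star$ differ. Let $e$ be the first row of $W_s-W_s^\star$ minus the second. There are $K\ge1$, $c>0$ and a neighborhood of $W^\star$ with the following property. From any point of the neighborhood in the cone $|W-W^\star|\le K|e|$, a step of any size $\eta>0$ stays in the cone and multiplies $|e|$ by at least $1+c\eta$.*

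*Proof.* (a) Put $u=w_V-w_V^\star$. By (1), $\int_0^1r\,dt=ux$. The derivatives of $f$ in $w_V$ and in $W_s$ do not depend on $t$. Hence $G_{w_V}=u\Sigma$ and $|G_{W_s}|\le C|u|$. With $\lambda>0$ the least eigenvalue of $\Sigma$, we get $|u_{k+1}|\le(1-\lambda\eta_k)|u_k|$. Telescoping gives $\sum_k\eta_k|u_k|\le|u_0|/\lambda$.

(b) Put $z=W-W^\star$. Let $J(x)$ and $t_1^\star(x)$ be the teacher's jump and endpoint, and let $\vartheta=t_1^\star(1-t_1^\star)$. The endpoint error is $\varepsilon=\vartheta\,ex+O(|e|^2)$.

Between the two endpoints, $r=-\operatorname{sign}(\varepsilon)J+O(|z|)$. Elsewhere, $\psi(r)=O(|z|^{\alpha-1})=o(|z|)$. Thus $|G|\le C_1|e|+o(|z|)$, and, uniformly in $x$,

$$\int_0^1p\,\psi(r)\,dt=-p(t_1^\star)\psi(J)\,\varepsilon+o(|z|).$$

By (2), the derivatives of $f$ in the two rows of $W_s$ are $\pm J\vartheta x^\top+O(|z|)$. One step therefore gives

$$e^+=e+\eta\big(eM+o(|z|)\big),\qquad M=2\,\mathbb E\big[p(t_1^\star)|J|^\alpha\vartheta^2xx^\top\big].$$

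The function $J$ is analytic and is a bounded perturbation of a nonzero linear function. So it is nonzero almost everywhere, and $M$ has least eigenvalue $\lambda>0$.

Take $K=\max(1,4C_1/\lambda)$. In the cone, and for small $z$, we have $|e^+|\ge(1+\eta\lambda/2)|e|$ and $|z^+|\le(K+2C_1\eta)|e|\le K|e^+|$. ∎

### A.4 Proof of Theorem 3.3

**Proposition A.3.** *Let $p$ be continuous and positive on $[0,1]$, and put $g=1/p$.*

*(i) If $g$ is strictly convex, then $g>\ell_I$ at both ends of every closed interval $I$. If $g$ is strictly concave, the reverse inequality holds.*

*(ii) If $g>\ell_I$ at both ends of every closed interval $I\subset(0,1)$, then $g$ is strictly convex.*

*Proof of Proposition A.3.* (i) The function $g-\ell_I$ is nonzero and $p$-orthogonal on $I$ to all affine functions. It therefore changes sign at least twice inside $I$. A strictly convex function is positive outside the interval between two of its zeros. The concave case is symmetric.

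(ii) For $I=[a,b]$, let $\bar t$ be the $p$-weighted mean of $t$ on $I$. Differentiating the normal equations in $b$ gives

$$\partial_b\ell_{[a,b]}(x)=p(b)\big(g(b)-\ell_I(b)\big)\left[\frac1{\int_Ip}+\frac{(b-\bar t)(x-\bar t)}{\int_Ip\,(t-\bar t)^2}\right].$$

This is positive for $x\ge b$. Hence $\ell_{[a,b]}(x)<\ell_{[a,x]}(x)<g(x)$ for $b<x<1$. By symmetry, $\ell_I<g$ on all of $(0,1)\setminus I$.

Now fix $0<x<t_0<x'<1$ and shrink $I$ to $t_0$. On $[x,x']$, the line $\ell_I$ lies below the chord of $g$. Its value at $\bar t$ is the weighted mean of $g$ on $I$, which tends to $g(t_0)$. So $g(t_0)$ lies on or below the chord, and $g$ is convex. It is not affine on any interval, since there we would have $g=\ell_I$. ∎

*Proof of Theorem 3.3.*

*Step 1: first-order dynamics.* Let $S$ be the space of scalar functions that are affine on each $I_j$. Let $S_0$ be its subspace of functions with Lebesgue integral zero. In the coefficient space $\mathbb R^{2n}$, choose an orthonormal basis of the orthogonal complement of the common intercept shift. After centering, the corresponding functions form a basis $\phi=(\phi_1,\dots,\phi_{2n-1})^\top$ of $S_0$.

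In these coordinates $z=(U,\varepsilon)$, where $U\in\mathbb R^{(2n-1)\times d}$ and $\varepsilon_j=t_j-t_j^\star$. Put

$$J=[J_1\cdots J_{n-1}],\qquad p_j=p(t_j^\star),\qquad H=\int p\,\phi\phi^\top\succ0,\qquad \bar\phi=\int p\,\phi.$$

For a function in $S$, a superscript $(j)$ denotes its left limit at $t_j^\star$ if $\varepsilon_j\ge0$, and its right limit otherwise. Let $\kappa_j$ be $\kappa_j^{\rm L}$ or $\kappa_j^{\rm R}$ by the same rule.

Between $t_j$ and $t_j^\star$, the residual is $-\operatorname{sign}(\varepsilon_j)J_j+O(|z|)$, and the derivative of each channel of $f$ in its coefficients is $\phi^{(j)}+O(|z|)$. Outside these strips, the residual is $U^\top\phi+J\varepsilon+O(|z|^2)$, and that derivative is $\phi+O(|z|)$. Together with (2), this gives

$$\begin{aligned}G_U&=HU+\sum_j(\bar\phi-p_j\phi^{(j)})\,\varepsilon_jJ_j^\top+o(|z|),\\ G_\varepsilon&=J^\top\Big(U^\top\bar\phi+\sum_j(1-p_j)\,\varepsilon_jJ_j\Big)+o(|z|).\end{aligned} \tag{9}$$

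The leading terms are Lipschitz and positively homogeneous in $z$.

*Step 2: the Schur complement.* Let $\chi=1-\bar\phi^\top H^{-1}\phi\in S$. It is $p$-orthogonal to $S_0$ and has Lebesgue integral one. Thus

$$\lambda:=1-\bar\phi^\top H^{-1}\bar\phi=\int p\chi=\int p\chi^2>0.$$

The identity $\int p\,(\chi/\lambda)\,v=\int v$ holds for $v\in S_0$ and for $v=1$, and hence for all $v\in S$. These are the normal equations for fitting $1/p$. So $\chi/\lambda=\ell_{I_j}$ on each $I_j$, and

$$1-p_j-\bar\phi^\top H^{-1}(\bar\phi-p_j\phi^{(j)})=\lambda-p_j\chi^{(j)}=\lambda\kappa_j. \tag{10}$$

*Step 3: part (a).* Define

$$E=U+H^{-1}\sum_j(\bar\phi-p_j\phi^{(j)})\,\varepsilon_jJ_j^\top,\qquad \Phi(\varepsilon)=\frac12\sum_j\kappa_j\varepsilon_j^2,\qquad \Psi=\Phi+\frac12|E|^2.$$

The change of variables $(U,\varepsilon)\mapsto(E,\varepsilon)$ is bi-Lipschitz, and $\nabla\Phi=(\kappa_j\varepsilon_j)_j$ is Lipschitz. By (9) and (10),

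$$G_U=HE+o(|z|),\qquad G_\varepsilon=\lambda J^\top J\,\nabla\Phi+J^\top E^\top\bar\phi+o(|z|).$$

The hypotheses give $|J\nabla\Phi|\ge c|\varepsilon|$. For $\gamma,\eta\le1$, one step changes $E$ by $-\eta HE+O(\eta\gamma|z|)+\eta\,o(|z|)$. Consequently,

$$\Psi^+-\Psi\le-\eta\Big(c|E|^2+c\gamma|\varepsilon|^2-C\gamma|E|\big(|E|+|\varepsilon|\big)\Big)+C\eta^2|z|^2+\eta\,o(|z|^2),$$

with $c,C$ independent of $\gamma$ and $\eta$. For small $\gamma$, Young's inequality bounds the large bracket below by $c\gamma|z|^2$. For small $\eta$, we then have, on a ball about the origin,

$$\Psi^+\le\Psi-c\gamma\eta|z|^2. \tag{11}$$

If all the numbers (4) are positive, then $\Psi$ is comparable to $|z|^2$, and (11) gives linear convergence. If one is negative, there are arbitrarily small $z_0$ with $\Psi(z_0)<0$. While such a trajectory stays in the ball, $\Psi\le\Psi(z_0)$ keeps it away from zero. By (11), $\Psi$ then falls by a fixed amount at each step. Since $\Psi$ is bounded on the ball, the trajectory must leave it.

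*Step 4: part (b).* Let $T$ be the training map, and let $T_0$ be the map obtained by dropping the remainders in (9). For fixed $k$ and $z$, continuity and homogeneity give $T^k(sz)/s\to T_0^k(z)$ as $s\downarrow0$. If the target is learned, then $T_0^k(z)\to0$ for every $z$. It is therefore enough to find an orbit of $T_0$ that does not tend to zero.

If $J\zeta=0$ with $\zeta\ne0$, then $T_0$ conserves $\zeta^\top\varepsilon$, which gives such an orbit.

Otherwise, let $J_j\neq0$ be orthogonal to the other jumps, and choose a sign of $\varepsilon_j$ for which $\kappa_j\le0$. The subspace

$$\{U=wJ_j^\top,\ \varepsilon_i=0\text{ for }i\ne j\}$$

is invariant under $T_0$. On its closed half with the chosen sign, $T_0$ acts on $(w,\varepsilon_j)$ as $I-\eta M$, where

$$M=\begin{pmatrix}H&\bar\phi-p_j\phi^{(j)}\\ \gamma|J_j|^2\bar\phi^\top&\gamma|J_j|^2(1-p_j)\end{pmatrix}.$$

By (10), $\det M=\gamma|J_j|^2\lambda\kappa_j\det H\le0$. So $M$ has a real eigenvalue $-s\le0$. Choose a corresponding eigenvector in that half-space. The map $T_0$ multiplies it by $1+\eta s\ge1$ at every step.

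*Step 5: part (c).* Each number in (4) has the sign of $1/p-\ell_I$ at an end of a segment $I$. If $1/p$ is strictly convex, apply Proposition A.3(i) and part (a).

If $1/p$ is not strictly convex, Proposition A.3(ii) gives an interval $I\subset(0,1)$ with $1/p\le\ell_I$ at one end. Since $n\ge3$ and $d\ge n-1$, there is a target that has $I$ as a segment and has orthonormal jumps. By part (b), it is not learned for any step sizes.

*Step 6: part (d).* For small $z$, the noiseless integrand of (3) has uniformly bounded variation in $t$. Integration by parts shows that replacing $p$ by the frames changes $G$ by $O(\Delta)$. The label noise changes it by $O(\nu)$.

Put $\delta=\Delta+\nu$. The right side of (11) gains at most $C\delta(|z|+\delta)$. By Young's inequality, $\Psi^+\le(1-c)\Psi+C\delta^2$, with constants now depending on the fixed step sizes. For small $z_0$ and $\delta$, this recursion keeps the iterates in the ball and gives the stated bound. ∎
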